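\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calK}{\mathcal{K}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title[Short Proofs for Learning Subspace-Sparse Polynomials]{Short Proofs for Mean-Field Learning of Subspace-Sparse Polynomials with Gaussian Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
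Chen and Ge gave a necessary condition and a sufficient condition for the mean-field flow of a two-layer neural network to learn a polynomial of a low-dimensional projection of a Gaussian vector. We give short proofs of both theorems. For sufficiency, a rescaling of time shows that the trained first-layer weights form a curve that lies in no hyperplane. By the inverse function theorem, averages of points on this curve fill an open set, and this makes the kernel positive definite. No polynomial approximation of the flow or algebraic independence is needed. For necessity, one scalar Gr\"onwall inequality suffices, and the error term improves from $d^{-1/2}$ to $d^{-1}$.
\end{abstract}

\maketitle

\section{Introduction}

A neural network trained by stochastic gradient descent (SGD) can sometimes find the few directions of a high-dimensional input that determine the output. For wide two-layer networks and small stepsizes, this can be studied through the mean-field flow \cite{chizat,mei18,mei19}. Abbe, Boix-Adser\`a, and Misiakiewicz \cite{abbe22} used this flow to show that the merged-staircase property is necessary and nearly sufficient for learning a sparse function on the hypercube in a time independent of the dimension.

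Chen and Ge \cite{CG} developed a basis-free theory for Gaussian input $x\sim\calN(0,I_d)$. Their target is a subspace-sparse polynomial $f^*(x)=h^*(x_V)$. Here $V\subset\bR^d$ is an unknown subspace of dimension $p\geq1$, $x_V$ is the orthogonal projection of $x$ onto $V$, and $h^*$ is a polynomial of degree $n$. Their paper has two main theorems. The first \cite[Theorem 3.4]{CG} bounds the loss from below when $h^*$ has a so-called reflective property. The second \cite[Theorem 4.3]{CG}, whose proof is the longer one, shows that a two-stage training strategy achieves exponential decay of the loss at a dimension-free rate.

\medskip
\paragraph{\textbf{Our contribution and related works}}
We reprove both theorems, for the same dynamics and the same algorithm, without using any intermediate result of \cite{CG} or \cite{abbe22}. The statements come out slightly stronger. The error in the lower bound is $C/d$ instead of $C/\sqrt d$ (Theorem~\ref{thm:nec}). The convergence theorem needs $s+1$ derivatives of the activation instead of $2sn\binom{n+p}{p}+1$, where $s$ is the order in the sufficient condition (Theorem~\ref{thm:suf}). A supplement, which neither theorem uses, lowers the exponent in the eigenvalue bound \cite[Proposition 4.4]{CG} from $2sn\binom{n+p}{p}$ to $2sn$.

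Several ideas are borrowed. Layer-wise training, the reduction to the smallest eigenvalue of a kernel, and the small-time comparison with a flow without interaction are taken from \cite{abbe22}. The necessity proof there also works by showing that the weights do not move in the missing directions. The two conditions and the averaging of $p$ trajectories are due to \cite{CG}. It is known that the sum of $p$ copies of a curve in $\bR^p$ has an interior point unless the curve lies in an affine hyperplane. Banakh, Jab{\l}o\'nska, and Jab{\l}o\'nski \cite[Theorem 3]{BJJ} prove this for all continua, as a topological counterpart of work of Ger \cite{ger} on $\calC^1$ curves. We need only the elementary $\calC^1$ case and include its proof, whose Jacobian also appears in the proof of \cite[Theorem 4.5]{CG}. The works \cite{abbe23,bietti,dandi,GM} study hierarchical learning under other training procedures or time scales. We know of no proof of the two theorems other than the original ones.

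\medskip
\paragraph{\textbf{Technical challenges}}
The main difficulty is to show that the first training stage produces a non-degenerate kernel. Some directions of $V$ may appear in the weights only at order $t^s$, while the interaction between neurons can perturb the weights at order $t^2$. A comparison of trajectories in norm is therefore too crude. The proof in \cite{CG} builds two polynomial approximations of the flow and compares them coefficient by coefficient. It then finds a nonzero monomial in a determinant of size $\binom{n+p}{p}$ by algebraic independence, applies a lower bound for polynomials from \cite{abbe22}, and transfers the result to the true kernel. This takes more than a dozen auxiliary statements.

We ask only whether the \emph{exact} curve of weights lies in a hyperplane. After a rescaling, the training time becomes a parameter of an ordinary differential equation, and the value zero of that parameter gives the flow in the sufficient condition. The answer then follows because a spanning family of vectors still spans after a small perturbation. There is no approximate kernel, and hence no approximation error to control.

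\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:nec} and~\ref{sec:suf} state the two theorems and the three lemmas behind them, and Section~\ref{sec:conclude} concludes. The complete proofs are in Appendices~\ref{app:nec} and~\ref{app:suf}. Appendix~\ref{app:further} refines the constants.

\section{Preliminaries on Mean-Field Dynamics}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\calN(0,I_d))$. A function on $V$ is regarded as a function of $z=x_V\sim\calN(0,I_V)$. The number $H=\|f^*\|=\|h^*\|$ does not depend on $d$.

\medskip
\paragraph{\textbf{Mean-field dynamics}}
For an activation $\sigma$ and a probability measure $\rho_t$ on the parameters $\theta=(a,w)\in\bR\times\bR^d$, the network, the residual, and the loss are
\[
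f_t(x)=\int a\,\sigma(w^\top x)\,\rho_t(da,dw),\qquad g_t=f^*-f_t,\qquad \calE(\rho_t)=\tfrac12\|g_t\|^2 .
\]
The mean-field flow with learning rates $\xi_a(t),\xi_w(t)\geq0$ is
\[
\partial_t\rho_t=\nabla_\theta\cdot\big(\rho_t\operatorname{diag}(\xi_a,\xi_wI_d)\nabla_\theta\Phi_t\big),\qquad \Phi_t(\theta)=-a\,\bE_x[g_t(x)\sigma(w^\top x)].
\]
Like \cite{mei18,mei19,CG}, we use its particle form: $\rho_t$ is the law of $(a_t,w_t)$, where $(a_0,w_0)\sim\rho_0$ and
\begin{equation}\label{eq:particle}
\dot a_t=\xi_a(t)\,\bE_x\big[g_t(x)\sigma(w_t^\top x)\big],\qquad
\dot w_t=\xi_w(t)\,a_t\,\bE_x\big[g_t(x)\sigma'(w_t^\top x)\,x\big].
\end{equation}
The expectation over $(a_0,w_0)$ is denoted by $\bE_\theta$.

Suppose that $\sigma,\sigma',\sigma''$ are bounded, the learning rates are continuous, and $a_0$ is bounded, symmetric, and independent of $w_0$. Then \eqref{eq:particle} is a locally Lipschitz equation for the displacement $\theta_t-\theta_0\in L^\infty(\rho_0)$. Along it,
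\[
\tfrac{d}{dt}\calE(\rho_t)=-\bE_\theta\big[\xi_a|\partial_a\Phi_t(\theta_t)|^2+\xi_w|\nabla_w\Phi_t(\theta_t)|^2\big]\leq0 .
\]
Since $f_0=0$, this and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:apriori}
\|g_t\|\leq H,\qquad |\dot a_t|\leq\xi_a(t)\|\sigma\|_\infty H,\qquad |\dot w_t|\leq\xi_w(t)|a_t|\,\|\sigma'\|_\infty H .
\end{equation}
In particular, the solution is unique and exists for all $t\geq0$.

\medskip
\paragraph{\textbf{Dependence on parameters}}
Besides Gr\"onwall's inequality and the inverse function theorem, the main proofs use one textbook result.

\begin{theorem}[{\cite[Chapter V, Theorem 4.1]{hartman}}]\label{thm:ode}
Let $G(\tau,Y,b,T)$ be a continuous map $\bR\times\bR^p\times\bR\times\bR\to\bR^p$. Suppose that its partial derivatives in $(Y,b)$ up to order $s\geq1$ exist and are jointly continuous in all the variables. Then the solution $Y(\tau,b,T)$ of $\partial_\tau Y=G(\tau,Y,b,T)$, $Y|_{\tau=0}=0$, is unique. On its domain of existence, the derivatives $\partial_b^jY$, $0\leq j\leq s$, exist and are jointly continuous in $(\tau,b,T)$.
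\end{theorem}

\section{Necessary Condition for SGD-Learnability}
\label{sec:nec}

\subsection{Reflective Property and the Lower Bound}

The following hypotheses are implied by those of \cite[Theorem 3.4]{CG}.

\begin{assumption}\label{asp:nec}
There are constants $K_\sigma,K_\xi,K_\rho>0$ such that:
\begin{itemize}
\item[(i)] $\sigma\in\calC^2(\bR)$, and $|\sigma|,|\sigma'|,|\sigma''|\leq K_\sigma$;
\item[(ii)] $\xi_a$ and $\xi_w$ are continuous with values in $[0,K_\xi]$;
\item[(iii)] $\rho_0=\rho_a\times\calN(0,\frac1dI_d)$ for a symmetric law $\rho_a$ on $[-K_\rho,K_\rho]$.
\end{itemize}
\end{assumption}

For a subspace $S\subset V$, let $z_S$ be the orthogonal projection of $z$ onto $S$, and let $z_S^\perp=z-z_S$.

\begin{definition}[{\cite[Definition 3.3]{CG}}]
The polynomial $h^*$ has the reflective property with respect to $S$ and $\sigma$ if
\begin{equation}\label{eq:reflect}
\bE_z\big[h^*(z)\,\sigma'(u+v^\top z_S^\perp)\,z_S\big]=0\qquad\text{for all }u\in\bR,\ v\in V .
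\end{equation}
\end{definition}

The part of the target that cannot be expressed without $z_S$ is $r_S=h^*-\bE_{z_S}[h^*]$.

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{asp:nec} and \eqref{eq:reflect} hold. For every $T>0$ there is a constant $C$, determined by $p,h^*,K_\sigma,K_\xi,K_\rho,T$, such that
\begin{equation}\label{eq:nec}
\inf_{0\leq t\leq T}\calE(\rho_t)\geq\frac12\|r_S\|^2-\frac Cd .
\end{equation}
Consequently, if $h^*$ depends on $z_S$, the infimum is at least $\frac14\|r_S\|^2>0$ for all $d\geq4C/\|r_S\|^2$.
\end{theorem}

The threshold for $d$ can also be chosen independently of $S$; see Appendix~\ref{app:threshold}.

\subsection{Proof Outline for Theorem~\ref{thm:nec}}

The original proof constructs a second flow with $w_S=0$ and proves a Wasserstein stability theorem to compare the two flows. We follow a single quantity along the given flow,
\[
m(t)=\big(\bE_\theta|(w_t)_S|^2\big)^{1/2}.
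\]

\begin{lemma}\label{lem:m}
In the setting of Theorem~\ref{thm:nec}, put $A=K_\rho+K_\xi K_\sigma HT$ and $\kappa=K_\xi K_\sigma A(\sqrt3H+K_\sigma A)$. Then $m(t)\leq e^{\kappa t}\sqrt{p/d}$ for $0\leq t\leq T$.
\end{lemma}

The reflective property is used twice. In the lemma, it removes the term of order zero in $w_S$ from the velocity of $w_S$. Afterwards it removes the term of order one from the correlation of a neuron with $r_S$, so that $\langle f_t,r_S\rangle=O(m(t)^2)$. Both steps are carried out in Appendix~\ref{app:nec}.

\section{Sufficient Condition for SGD-Learnability}
\label{sec:suf}

\subsection{Training Procedure and Exponential Convergence}

The sufficient condition concerns a single neuron driven by the target alone:
\begin{equation}\label{eq:hatw}
\hat w'(t)=\bE_z\big[h^*(z)\,\sigma'(\hat w(t)^\top z)\,z\big],\qquad\hat w(0)=0\in V .
\end{equation}

\begin{assumption}\label{asp:suf}
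There are integers $L\geq s\geq1$ such that:
\begin{itemize}
\item[(i)] $\sigma\in\calC^{L+1}(\bR)$, and $\sigma,\sigma',\sigma'',\sigma^{(L+1)}$ are bounded;
\item[(ii)] the vectors $\hat w'(0),\dots,\hat w^{(s)}(0)$ span $V$.
\end{itemize}
\end{assumption}

Condition (ii) is \cite[Assumption 4.1]{CG}, because a polynomial curve lies in a subspace exactly when its coefficients do. It forces $n\geq1$, since a constant $h^*$ gives $\hat w\equiv0$. Hence \cite[Assumption 4.2]{CG} is the special case $L=2sn\binom{n+p}{p}$ of (i). The training strategy is recalled in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The training strategy of \cite{CG}}\label{alg}
\begin{algorithmic}[1]
\State Start from $a\sim\calU([-1,1])$ and $w=0$.
\State Run \eqref{eq:particle} with $\xi_a=0$ and $\xi_w=1$ until time $T$. Let $w(a,t)$ be the weight of the particle with label $a$.
\State Take $p$ independent copies and form $u=\frac1p\sum_{i=1}^pw(a_i,T)$, where $(a_1,\dots,a_p)\sim\calU([-1,1]^p)$.
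\State Replace $\rho_T$ by the law of $(0,u)$ and $\sigma$ by $\hat\sigma(\zeta)=(1+\zeta)^n$. For $t\geq T$, run \eqref{eq:particle} with $\xi_a=1$ and $\xi_w=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:suf}
Let Assumption~\ref{asp:suf} hold. There is $T_0>0$, determined by $h^*,\sigma,s$, such that for every $T\in(0,T_0]$ the flow of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:suf}
\calE(\rho_t)\leq\tfrac12H^2e^{-2\lambda(T)(t-T)}\qquad\text{for all }t\geq0,
\end{equation}
where $\lambda(T)>0$ is determined by $h^*,\sigma,T$. Neither $T_0$ nor $\lambda(T)$ depends on $d$.
\end{theorem}

In \cite{CG}, too, the switching time $T$ is a small constant chosen in the proof. Taking $T=T_0$ gives the bound $C_1e^{-C_2t}$ of \cite[Theorem 4.3]{CG}, with $C_2=2\lambda(T_0)$ and $C_1=\frac12H^2e^{C_2T_0}$.

\subsection{Proof Outline for Theorem~\ref{thm:suf}}

Call a $\calC^1$ curve $\gamma:[-1,1]\to V$ \emph{non-flat} if $v^\top\gamma$ is non-constant for every nonzero $v\in V$. We need one lemma for Step 2 of the algorithm and one for Step 3.

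\begin{lemma}\label{lem:curve}
Under Assumption~\ref{asp:suf}, the weights $w(a,t)$ lie in $V$ and do not depend on $d$. There is $T_0>0$, determined by $h^*,\sigma,s$, such that the curve $a\mapsto w(a,T)$ is non-flat for every $T\in(0,T_0]$.
\end{lemma}

\begin{lemma}\label{lem:average}
If $\gamma$ is non-flat and $(a_1,\dots,a_p)\sim\calU([-1,1]^p)$, then every nonzero polynomial $P$ on $V$ satisfies
\[
\bE\Big[P\Big(\frac1p\sum_{i=1}^p\gamma(a_i)\Big)^2\Big]>0 .
\]
\end{lemma}

Step 4 is a linear equation $\dot g_t=-\calK g_t$ on the space $\bP_{V,n}$ of polynomials on $V$ of degree at most $n$. For $g\neq0$, the number $\langle g,\calK g\rangle$ is the mean square of a nonzero polynomial in $u$. The two lemmas therefore make $\calK$ positive definite, and $\lambda(T)$ is its smallest eigenvalue. The full argument is in Appendix~\ref{app:suf}.

\section{Conclusion and Discussions}
\label{sec:conclude}

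The lower bound of \cite{CG} follows from the growth of one second moment, and the convergence theorem follows from the non-flatness of one curve. In the latter proof, the Taylor condition and the smallness of $T$ enter only through Lemma~\ref{lem:curve}. Thus \eqref{eq:suf} holds for any $T$, small or not, at which the curve of weights is non-flat.

We do not settle the two questions raised at the end of \cite{CG}, but they can now be put geometrically. To replace the Taylor expansion of $\hat w$ by $\hat w$ itself, it would suffice to derive non-flatness at some $T$ from the assumption that the trajectory of $\hat w$ spans $V$. To remove the averaging step, it would suffice to show that no nonzero polynomial of degree at most $n$ vanishes on the curve $w(\cdot,T)$.

\appendix

\section{Proofs for Section~\ref{sec:nec}}
\label{app:nec}

Write $y=x-x_S$, so that $w^\top x=w^\top y+w_S^\top x$. For every $w\in\bR^d$ and every square-integrable $\varphi(y)$,
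\begin{equation}\label{eq:cancel}
\bE_x\big[(f^*(x)-\varphi(y))\,\sigma'(w^\top y)\,x_S\big]=0 .
\end{equation}
Indeed, the term with $\varphi$ vanishes because $x_S$ is centered and independent of $y$. For the term with $f^*$, condition on $x-x_V$ and apply \eqref{eq:reflect} with $u=w^\top(x-x_V)$ and $v=w_V$.

We also use the bound $|a_t|\leq A$ on $[0,T]$, which follows from \eqref{eq:apriori}, and the Gaussian moment bound $\|(b^\top x)(c^\top x)\|\leq\sqrt3\,|b||c|$.

\begin{proof}[Proof of Lemma~\ref{lem:m}]
Let $e\in S$ be a unit vector. Subtracting \eqref{eq:cancel} with $\varphi(y)=f_t(y)$ gives
\begin{align*}
\bE_x\big[g_t(x)\sigma'(w^\top x)\,e^\top x\big]
={}&\bE_x\big[g_t(x)\big(\sigma'(w^\top x)-\sigma'(w^\top y)\big)e^\top x\big]\\
&+\bE_x\big[\big(f_t(y)-f_t(x)\big)\sigma'(w^\top y)\,e^\top x\big].
\end{align*}
The first term is at most $K_\sigma\|g_t\|\,\|(w_S^\top x)(e^\top x)\|\leq\sqrt3K_\sigma H|w_S|$. The second is at most
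\[
K_\sigma\|f_t(y)-f_t(x)\|\leq K_\sigma^2A\,\bE_\theta\|(w_t)_S^\top x\|\leq K_\sigma^2A\,m(t).
\]
Taking the supremum over $e$ and using \eqref{eq:particle}, we get
\[
|(\dot w_t)_S|\leq K_\xi K_\sigma A\big(\sqrt3H\,|(w_t)_S|+K_\sigma A\,m(t)\big).
\]
Integrating in time and applying Minkowski's inequality yields $m(t)\leq m(0)+\kappa\int_0^tm(\tau)\,d\tau$. Here $m(0)^2=\dim(S)/d\leq p/d$, and $m$ is bounded on $[0,T]$ by \eqref{eq:apriori}. Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The function $r_S=f^*-\bE[f^*\mid y]$ is orthogonal to all square-integrable functions of $y$. In particular, $\langle f^*,r_S\rangle=\|r_S\|^2\leq H^2$. By \eqref{eq:cancel}, it is also orthogonal to $\sigma'(w^\top y)\,w_S^\top x$. Taylor's formula therefore gives
\begin{align*}
\langle r_S,\sigma(w^\top x)\rangle
&=\big\langle r_S,\ \sigma(w^\top x)-\sigma(w^\top y)-\sigma'(w^\top y)\,w_S^\top x\big\rangle,\\
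|\langle r_S,\sigma(w^\top x)\rangle|&\leq\tfrac12K_\sigma H\,\|(w_S^\top x)^2\|\leq K_\sigma H|w_S|^2 .
\end{align*}
Averaging over the particles, we obtain $|\langle f_t,r_S\rangle|\leq AK_\sigma H\,m(t)^2$. Since $\|g_t-r_S\|^2\geq0$,
\[
\calE(\rho_t)\geq\langle g_t,r_S\rangle-\tfrac12\|r_S\|^2=\tfrac12\|r_S\|^2-\langle f_t,r_S\rangle .
\]
By Lemma~\ref{lem:m}, \eqref{eq:nec} holds with $C=pAK_\sigma He^{2\kappa T}$.
\end{proof}

\section{Proofs for Section~\ref{sec:suf}}
\label{app:suf}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Solve the equations of Step 2 for all $t\geq0$ with $V$ in place of $\bR^d$:
\[
\partial_tw(a,t)=a\,F(t,w(a,t)),\quad w(a,0)=0,\qquad F(t,w)=\bE_z\big[g_t(z)\,\sigma'(w^\top z)\,z\big].
\]
Since $x-x_V$ is centered and independent of $z$, this solution also solves \eqref{eq:particle} in $\bR^d$. By uniqueness it is the flow of Step 2. This proves the first claim, and $d$ plays no further role.

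We have $g_0=h^*$, so $F(0,\cdot)$ is the vector field in \eqref{eq:hatw}. Set $g_t=h^*$ for $t<0$. Then $g_t(z)$ is continuous in $t$, and $|g_t(z)|\leq|h^*(z)|+\|\sigma\|_\infty$. The derivatives of $\sigma$ up to order $s+1$ grow at most polynomially, because $\sigma^{(L+1)}$ is bounded. By dominated convergence, $F$ and its derivatives in $w$ up to order $s$ are jointly continuous in $(t,w)$. Also $|F|\leq H\|\sigma'\|_\infty$, so the equation
\begin{equation}\label{eq:rescaled}
\partial_\tau Y=b\,F(T\tau,Y),\qquad Y|_{\tau=0}=0,
\end{equation}
has a global solution for all $b,T\in\bR$. Let $\Gamma_T(b)$ be its value at $\tau=1$. By Theorem~\ref{thm:ode}, the derivatives $\Gamma_T^{(j)}(b)$, $0\leq j\leq s$, are jointly continuous in $(b,T)$.

The function $\tau\mapsto w(a,T\tau)$ solves \eqref{eq:rescaled} with $b=aT$. The function $\tau\mapsto\hat w(b\tau)$ solves it with $T=0$. Hence
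\begin{equation}\label{eq:key}
w(a,T)=\Gamma_T(aT)\quad(T>0),\qquad \hat w(b)=\Gamma_0(b).
\end{equation}
By Assumption~\ref{asp:suf}(ii), the vectors $\Gamma_T'(0),\dots,\Gamma_T^{(s)}(0)$ span $V$ when $T=0$. By continuity, they span $V$ for all $T$ in some interval $[0,T_0]$ with $T_0>0$.

Let $0<T\leq T_0$, and suppose that $v\in V$ and $v^\top w(\cdot,T)$ is constant. By \eqref{eq:key}, $v^\top\Gamma_T$ is constant on $[-T,T]$. So $v$ is orthogonal to $\Gamma_T'(0),\dots,\Gamma_T^{(s)}(0)$, and $v=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The tangent vectors $\gamma'(a)$, $|a|<1$, span $V$, since a vector $v$ orthogonal to all of them makes $v^\top\gamma$ constant. Choose $c_1,\dots,c_p\in(-1,1)$ such that $\gamma'(c_1),\dots,\gamma'(c_p)$ is a basis. The map $U(a_1,\dots,a_p)=\frac1p\sum_i\gamma(a_i)$ then has an invertible differential at $(c_1,\dots,c_p)$. By the inverse function theorem, its image contains a nonempty open subset of $V$. A nonzero polynomial cannot vanish on such a set. Thus the continuous function $(P\circ U)^2$ is not identically zero on $[-1,1]^p$, and its integral is positive.
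\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Take $T_0$ from Lemma~\ref{lem:curve} and fix $T\in(0,T_0]$. The random vector $u$ is bounded and lies in $V$, so $\phi_u(z)=(1+u^\top z)^n$ belongs to $\bP_{V,n}$. Step 4 is the linear system
\[
\dot a_t(u)=\langle g_t,\phi_u\rangle,\qquad a_T(u)=0,\qquad g_t=h^*-\bE_u[a_t(u)\phi_u].
\]
Hence $g_t\in\bP_{V,n}$, $g_T=h^*$, and $\dot g_t=-\calK g_t$, where $\calK g=\bE_u[\langle g,\phi_u\rangle\phi_u]$. This is a symmetric operator on the finite-dimensional space $\bP_{V,n}$, and it does not depend on $d$. Let $\lambda(T)$ be its smallest eigenvalue.

In orthonormal coordinates on $V$, the multinomial theorem gives
\begin{equation}\label{eq:Pg}
\langle g,\calK g\rangle=\bE_u[P_g(u)^2],\qquad
P_g(u):=\langle g,\phi_u\rangle=\sum_{|\alpha|\leq n}\frac{n!}{\alpha!\,(n-|\alpha|)!}\,\langle g,z^\alpha\rangle\,u^\alpha,
\end{equation}
where $\alpha$ is a multi-index of total degree $|\alpha|$. A nonzero $g\in\bP_{V,n}$ is not orthogonal to all these monomials $z^\alpha$, so $P_g$ is a nonzero polynomial. Lemmas~\ref{lem:curve} and~\ref{lem:average} now give $\langle g,\calK g\rangle>0$. Therefore $\lambda(T)>0$, and $\|g_t\|\leq He^{-\lambda(T)(t-T)}$ for $t\geq T$. This is \eqref{eq:suf} for $t\geq T$. For $t<T$, \eqref{eq:suf} follows from \eqref{eq:apriori}.
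\end{proof}

\section{Further Discussion of the Constants}
\label{app:further}

Nothing in this appendix is used in the proofs above.

\subsection{The Dimension Threshold in Theorem~\ref{thm:nec}}
\label{app:threshold}

The threshold $4C/\|r_S\|^2$ involves $S$, as does the threshold obtained from the proof in \cite{CG}. The statement of \cite[Theorem 3.4]{CG} lists only $p,h^*,K_\sigma,K_\xi,K_\rho,T$, so we show that these parameters are enough.

Property \eqref{eq:reflect} says that $\bE_z[h^*(z)\sigma'(u+v^\top z)z]\perp S$ whenever $v\perp S$. If it holds for $S_1$ and $S_2$, it therefore holds for $S_1+S_2$. So there is a largest subspace $S_*$ with the property. Since $S\subset S_*$, we have $\|r_{S_*}\|\geq\|r_S\|$. Theorem~\ref{thm:nec} applied to $S_*$ shows that the threshold $4C/\|r_{S_*}\|^2$ works for every $S$.

It remains to see how $S_*$ depends on $\sigma$. If $\sigma$ is constant, then $S_*=V$. Otherwise the bounded function $\sigma$ is not a polynomial, so the support of the distributional Fourier transform $\mathcal F\sigma'$ contains a point $\omega_0\neq0$. Taking the Fourier transform of \eqref{eq:reflect} in $u$ gives $\psi_v\,\mathcal F\sigma'=0$, with the smooth multiplier
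\[
\psi_v(\omega)=\bE_z\big[h^*(z)\,z_S\,e^{i\omega v^\top z_S^\perp}\big].
\]
Hence $\psi_v(\omega_0)=0$ for all $v$, and Fourier uniqueness gives $\bE_{z_S}[h^*(z)z_S]\equiv0$. Conversely, this identity implies \eqref{eq:reflect}, and it does not involve $\sigma$. Thus $S_*$ is one of two subspaces determined by $h^*$, which proves the claim.

\subsection{The Rate in Theorem~\ref{thm:suf}}

The kernel matrix of \cite{CG} is the matrix of $\calK$ in an orthonormal basis of $\bP_{V,n}$. The next bound therefore implies \cite[Proposition 4.4]{CG}.

\begin{proposition}
Under Assumption~\ref{asp:suf}, there are $c,T_1>0$, determined by $h^*,\sigma,s$, such that $\lambda(T)\geq c\,T^{2sn}$ for $0<T\leq T_1$.
\end{proposition}

\begin{proof}
Let $\mu(a)=(a,a^2,\dots,a^s)^\top$, and let $A_T:\bR^s\to V$ have columns $T^j\Gamma_T^{(j)}(0)/j!$, $1\leq j\leq s$. We have $\Gamma_T(0)=0$, and $\Gamma_T^{(s)}(b)$ is jointly continuous. So \eqref{eq:key} and Taylor's formula give
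\[
w(a,T)=A_T\mu(a)+o(T^s)\qquad\text{as }T\to0,\text{ uniformly in }|a|\leq1 .
\]
The vectors $\Gamma_T^{(j)}(0)$ converge to a spanning family. Hence there is $c_1>0$ such that $|A_T^\top v|\geq c_1T^s|v|$ for all $v\in V$ and all small $T$. Put $B_T=(A_TA_T^\top)^{1/2}$ and $R_T=B_T^{-1}A_T$. Then, uniformly in $a$,
\begin{equation}\label{eq:normalize}
\|B_T^{-1}\|_{\mathrm{op}}=O(T^{-s}),\qquad R_TR_T^\top=I_V,\qquad B_T^{-1}w(a,T)=R_T\mu(a)+o(1).
\end{equation}

Suppose that $\lambda(T_k)=o(T_k^{2sn})$ along a sequence $T_k\downarrow0$. Let $u_k$ be the average in Step 3 at time $T_k$. Let $P_k$ be the polynomial in \eqref{eq:Pg} associated with a unit eigenvector for $\lambda(T_k)$. The linear map $g\mapsto P_g$ is injective and independent of $T$, so $\inf_k\|P_k\|>0$. Put $Q_k=P_k\circ B_{T_k}$. Composition with $B_T^{-1}$ has norm $O(T^{-sn})$ on $\bP_{V,n}$, so $\|Q_k\|\geq c_2T_k^{sn}$ for some $c_2>0$. It follows that
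\[
\frac{\bE\big[Q_k(B_{T_k}^{-1}u_k)^2\big]}{\|Q_k\|^2}=\frac{\lambda(T_k)}{\|Q_k\|^2}\longrightarrow0 .
\]
Along a subsequence, $Q_k/\|Q_k\|\to Q\neq0$ and $R_{T_k}\to R$ with $RR^\top=I_V$. By \eqref{eq:normalize},
\[
\bE\Big[Q\Big(\frac1p\sum_{i=1}^pR\mu(a_i)\Big)^2\Big]=0 .
\]
But the curve $R\mu$ is non-flat: if $v^\top R\mu$ is constant, then $R^\top v=0$ and so $v=0$. This contradicts Lemma~\ref{lem:average}. Thus $\liminf_{T\downarrow0}\lambda(T)/T^{2sn}>0$, which proves the proposition because the function $\lambda$ is determined by $h^*$ and $\sigma$.
\end{proof}

\end{document}
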